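# Minimax Estimation of Functional-Edged Networks Under Every Observation Mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional-edged network is a low-rank adjacency tensor whose edges are curves, each observed at its own time points. The error bound of Xu and Zhang for this model needs a norm equivalence that fails once a single entry is missing, and its noise term is the norm of the entire noise tensor. We prove an error bound for arbitrary observation masks, with the best approximation error multiplied by only $1+\varepsilon$. A matching lower bound determines the minimax risk over networks of bounded roughness, for every mask and all ranks with at least two communities, up to universal constants. No incoherence, spectral gap or random sampling is assumed, and no logarithmic factor is lost. The main step finds the minimax rate of Tucker denoising under an arbitrary variance profile, by coding a low-rank tensor in order of decreasing noise variance.

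## I. INTRODUCTION

The links of a network are seldom measured on a common schedule. In a metro system, the flow between two hubs may be recorded every few minutes, while a suburban route is recorded a few times a day. In a communication network, an outage may remove a long stretch of data from a few links. The attainable accuracy then depends on where the observations lie, as well as on their number.

Xu and Zhang [1] introduced the functional edged network (FEN) model for such data. The adjacency tensor $\mathbf X$ is fitted by least squares over a set $\mathcal M_{\mathbf r}$ of Tucker tensors with a shared node factor. Let $\mathcal P_\Omega$ retain the observed entries, and let $\mathbf E$ be the noise. Their main result, Theorem 1 of [1], states that

$$
\|\hat{\mathbf X}-\mathbf X\|_F\le \frac2c\|\mathcal P_\Omega\mathbf E\|_F+\frac Cc\Big(\sum_{a=1}^3\delta_a\big(1-r_a/r_a^0\big)\Big)^{1/2}\|\mathbf X\|_F. \tag{1}
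$$

Here $r_a\le r_a^0$ are the fitted and true ranks, and $(\delta_1,\delta_2,\delta_3)=(4,4,1)$. The constants are assumed to satisfy

$$
c\|\mathbf X-\tilde{\mathbf X}\|_F\le\|\mathcal P_\Omega(\mathbf X-\tilde{\mathbf X})\|_F\le C\|\mathbf X-\tilde{\mathbf X}\|_F\quad\text{for all }\tilde{\mathbf X}\in\mathcal M_{\mathbf r}. \tag{2}
$$

However, with two or more communities, (2) forces every entry to be observed (Lemma 1). The noise term in (1) also gains nothing from low rank or smoothness.

This paper removes (2) and replaces the noise term by the optimal one for each mask. After the data are averaged over time windows, that term is the expected largest noise energy on a set of cells whose shape alone forces low rank. Our estimator takes values in $\mathcal M_{\mathbf r}$ but uses a different fitting criterion from [1]. As in (1), the guarantee concerns a global minimizer.

Section II discusses earlier work. Section III states the error bound and the minimax theorem, and Section IV constructs the estimator. Section V evaluates the bound on two kinds of masks, and Section VI concludes. The proofs are in the Appendix.

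## II. LITERATURE REVIEW

### A. Irregularly Observed Functional Data

Cai and Yuan [2] found the optimal rates for a mean function under common and independent designs. Han, Shi and Zhang [3] analyzed a functional CP decomposition with incoherent components, observed on one shared random grid. Huang, Chen, Yao and Yang [4] combined kernel weighting with low-rank penalties. Their oracle inequalities use a known population design operator that is bounded below.

Each of these results treats a particular sampling scheme. They do not identify the best accuracy for a given uneven mask.

### B. Low-Rank Tensor Estimation

With complete data and equal variances, the optimal squared error is of the order of the variance times the number of parameters [5]. Kumar et al. [6] added the best approximation error and proved a matching lower bound. Xia, Yuan and Zhang [7] obtained nearly optimal completion rates for incoherent tensors under uniform sampling. For sparse count tensors, Zhou and Zhu [8] reached minimax rates by fitting against modified test directions. Our criterion shares that idea, which is a form of minimum distance estimation [9].

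An uneven mask produces unequal variances. A parameter count must then be multiplied by the largest variance, which can be far from optimal.

### C. Random Tensors With Unequal Variances

Latała, van Handel and Youssef [10] determined the expected norm of a Gaussian matrix with any variance profile. Boedihardjo [11] treated the injective norm of tensors with a logarithmic loss, and Dai and Wang [12] obtained its sharp order. These are the closest probabilistic results to ours. They concern rank-one directions, and expanding a Tucker tensor into rank-one terms costs a factor polynomial in the ranks. Our proof does not use them, and our constants are free of the ranks.

We do borrow several techniques. The upper bound uses row and column sampling [13], [14], Kaczmarz projections [15], the loss bound for online gradient descent [16], and entropy inequalities in the spirit of [17], [18]. The lower bound uses decoupling of a dependent sequence [19] and sparse two-point priors [20]. The forms we need are proved below.

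## III. FEN MODEL WITH AN ARBITRARY MASK

### A. Notation

All tensors have four modes, and their index tuples are called *cells*. We write $\mathbf A_{(a)}$ for the unfolding whose rows are indexed by mode $a$, and $\times_a$ for the mode product. The relations $\lesssim$ and $\asymp$ hide universal constants.

Given positive integers $\mathbf r=(r_1,r_2,r_3)$, call a set $S$ of cells **thin** if, for each $a\in\{1,2,3\}$, it meets at most $r_a$ rows or at most $r_a$ columns of unfolding $a$. Every tensor supported on such a set has $\operatorname{rank}\mathbf A_{(a)}\le r_a$.

For a tensor $\mathbf Z$ with independent entries $Z_e\sim N(0,b_e^2)$, $b_e>0$, define

$$
V=\mathbb E\max_{S\text{ thin}}\ \sum_{e\in S}Z_e^2. \tag{3}
$$

Single cells are thin, and $\sum_{e\in S}b_e^2\le V$ for every thin $S$. A set that is thin for $k\mathbf r$ is a union of $k^3$ sets that are thin for $\mathbf r$: split the relevant rows or columns of each unfolding into $k$ groups. In particular, doubling the ranks multiplies $V$ by at most 8.

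### B. Model Formulation

There are $m$ nodes, $L$ grid points and $N$ samples, so $\mathbf X\in\mathbb R^{m\times m\times L\times N}$. Fix $2\le s\le m$ and $1\le K\le L$, and put $\mathbf r=(s,s,K)$. The model set of [1] is

$$
\mathcal M_{\mathbf r}=\{\mathbf B\times_1\boldsymbol\Phi\times_2\boldsymbol\Phi\times_3\mathbf G:\ \mathbf B\in\mathbb R^{s\times s\times K\times N},\ \boldsymbol\Phi^T\boldsymbol\Phi=\mathbf I_s,\ \mathbf G^T\mathbf G=\mathbf I_K\}.
$$

Equivalently, the columns of the first two unfoldings jointly span at most $s$ dimensions, and the third unfolding has rank at most $K$. This set is closed. Let $\xi(\mathbf X)$ be the Frobenius distance from $\mathbf X$ to it.

Roughness is measured by $\|\mathbf X\times_3\mathbf D\|_F$, where $\mathbf D\in\mathbb R^{(L-1)\times L}$ is the first-difference matrix.

**Assumption 1.** We observe $\mathbf Y=\mathcal P_\Omega(\mathbf X+\mathbf E)$, where the mask $\Omega$ is fixed and $\mathbf E$ has independent $N(0,\sigma^2)$ entries, $\sigma>0$.

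**Lemma 1.** (i) If some entry is unobserved, no $c>0$ satisfies (2).

(ii) If $\mathbf X\in\mathcal M_{(s_0,s_0,K_0)}$ with $s_0\ge s$ and $K_0\ge K$, then

$$
\xi(\mathbf X)^2\le\big[2(1-s/s_0)+(1-K/K_0)\big]\|\mathbf X\|_F^2.
$$

*Proof.* See Appendix A.

Part (ii) bounds $\xi(\mathbf X)$ by the approximation term of (1), with weights $(1,1,1)$ in place of $(4,4,1)$ and without the factor $C/c$.

### C. Model Inference

For $h\in\{1,\dots,L\}$, split the grid into $J=\lfloor L/h\rfloor$ consecutive windows $I_1,\dots,I_J$. All have length $h$ except the last, whose length lies in $[h,2h-1]$. For a cell $e=(i,j,u,n)$, let $o_e$ be the number of observations of edge $(i,j)$ in sample $n$ during window $I_u$. Set

$$
b_e^2=\sigma^2|I_u|/o_e. \tag{4}
$$

Let $V_h$ be the quantity (3) for these variances, with $V_h=\infty$ if some $o_e$ is zero.

**Theorem 1.** For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Under Assumption 1, for every mask and every $h$ with $V_h<\infty$, the estimator $\hat{\mathbf X}_h\in\mathcal M_{\mathbf r}$ of Section IV satisfies, for every tensor $\mathbf X$,

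$$
\|\hat{\mathbf X}_h-\mathbf X\|_F\le(1+\varepsilon)\,\xi(\mathbf X)+8(h-1)\|\mathbf X\times_3\mathbf D\|_F+\zeta. \tag{5}
$$

The random variable $\zeta$ does not depend on $\mathbf X$, and $\mathbb E\zeta^2\le C_\varepsilon V_h$.

*Proof.* See Appendix D.

The loss in (5) covers both observed and unobserved entries, and the ranks of $\mathbf X$ are unrestricted. The next theorem shows that the last two terms, once balanced, cannot be improved on any mask.

**Theorem 2.** Under Assumption 1, for all $m,L,N,s,K$ as above, every mask and every $R\ge0$,

$$
\inf_{\hat{\mathbf X}}\ \sup_{\substack{\mathbf X\in\mathcal M_{\mathbf r}\\ \|\mathbf X\times_3\mathbf D\|_F\le R}}\mathbb E\|\hat{\mathbf X}-\mathbf X\|_F^2\ \asymp\ \min_{1\le h\le L}\big\{(h-1)^2R^2+V_h\big\}. \tag{6}
$$

The infimum runs over all estimators. When the right side is finite, $\hat{\mathbf X}_h$ attains it with $\varepsilon=1$ and a minimizing $h$.

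*Proof.* See Appendix E.

Both sides of (6) are infinite exactly when some curve is never observed. The reason is that $\mathcal M_{\mathbf r}$ allows the whole signal to lie on that curve.

## IV. ESTIMATION ALGORITHM

### A. Test Tensors And Fitting Criterion

Least squares compares the residual with every low-rank direction. We compare it with a finite set of nearby directions, which need not have low rank.

**Theorem 3.** For each $\delta\in(0,1)$ there is a constant $C'_\delta$, depending only on $\delta$, with the following property. For all tensor dimensions, ranks $(r_1,r_2,r_3)$ and variances $b_e^2>0$, there is a finite set $\mathcal A=-\mathcal A$ of tensors such that:

1. every $\mathbf X$ with $\|\mathbf X\|_F\le1$ and $\operatorname{rank}\mathbf X_{(a)}\le r_a$, $a=1,2,3$, is within Frobenius distance $\delta$ of $\mathcal A$;
2. $\mathbb E\max_{\mathbf T\in\mathcal A}\langle\mathbf Z,\mathbf T\rangle^2\le C'_\delta V$.

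*Proof.* See Appendix C.

Take this set for the variances (4), the ranks $(2s,2s,2K)$ and $\delta=\varepsilon/8$. It defines the seminorm $\|\mathbf A\|_\star=\max_{\mathbf T\in\mathcal A}\langle\mathbf A,\mathbf T\rangle$.

Let $\bar Y_e$ be $|I_u|^{1/2}$ times the mean of the observations in cell $e$. Let $\bar{\mathcal M}$ consist of the $m\times m\times J\times N$ tensors that satisfy the rank conditions of $\mathcal M_{\mathbf r}$. Let $\mathbf Q\in\mathbb R^{L\times J}$ have the orthonormal columns $|I_u|^{-1/2}\mathbf 1_{I_u}$. The estimator is

$$
(\hat{\mathbf U},\hat{\mathbf W})\in\operatorname*{arg\,min}_{\mathbf U\in\bar{\mathcal M},\ \mathbf W}\Big\{\|\mathbf W-\mathbf U\|_F+\delta^{-1}\|\bar{\mathbf Y}-\mathbf W\|_\star\Big\},\qquad \hat{\mathbf X}_h=\hat{\mathbf U}\times_3\mathbf Q. \tag{7}
$$

### B. Sequential Coding Method

To construct $\mathcal A$, rescale the noise so that $V=1$, and permute the first three modes so that $r_1\le r_2\le r_3$. Order the cells so that $b_e$ is nonincreasing, and write $e'\le e$ for this order.

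A *message* is an array $c=(c_e)$ of integer vectors. It is *$q$-short* if $c_e\in\mathbb Z^q$, its support is a union of $q$ thin sets, and $\sum_e b_e^2\|c_e\|^2\le q$. A *decoder* maps messages to tensors, with $\mathbf T(0)=0$. It is *causal* if $T_e(c)$ depends only on $(c_{e'})_{e'\le e}$. Causality lets us charge each symbol at the variance of its own cell.

The code treats one mode at a time. Write a cell as $e=(i,f)$, its row and column in the current unfolding. The parameters $\kappa,\eta,\theta$ are chosen in Appendix B.

> **Algorithm 1: Row encoding.**
>
> *Input:* a factorization $\langle\mathbf x_i,\mathbf v_f\rangle$ of the entries, and a set $\Gamma$ of columns with $\mathbf v_f\neq0$. Write $\bar{\mathbf v}_f=\mathbf v_f/\|\mathbf v_f\|$, with $\bar{\mathbf v}_f=0$ if $\mathbf v_f=0$.
>
> For each row $i$, set $\mathbf z=\mathbf x_i$ and visit its cells in order:
> 1. Put $\alpha_{if}=\langle\mathbf z,\bar{\mathbf v}_f\rangle$.
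> 2. If $f\in\Gamma$, let $\phi_{if}$ be $\alpha_{if}$ rounded toward zero to a multiple of $\kappa b_{if}$. Otherwise let $\phi_{if}=0$.
> 3. Replace $\mathbf z$ by $\mathbf z-\phi_{if}\bar{\mathbf v}_f$.
>
> *Output:* the array $\phi$.

For $e=(i,f)$, let $\boldsymbol\phi^e$ be row $i$ of $\phi$ with all cells later than $e$ set to zero. Define $\boldsymbol\psi^e$ in the same way for a second array $\psi$.

> **Algorithm 2: Column decoding.**
>
> *Input:* arrays $\phi,\psi,y$.
>
> For each column, set $\mathbf w=0$ and visit its cells $e$ in order:
> 1. Put $(\mathcal Ly)_e=\langle\mathbf w,\boldsymbol\phi^e\rangle$.
> 2. Replace $\mathbf w$ by $\mathbf w-\theta^{-1}\nabla\ell_e(\mathbf w)$, where
> $$\ell_e(\mathbf w)=\tfrac12\big(y_e-\langle\mathbf w,\boldsymbol\psi^e\rangle\big)^2+\tfrac1{2\eta}\langle\mathbf w,\boldsymbol\phi^e\rangle^2.$$
>
> *Output:* the array $\mathcal Ly$.

The output is causal in $(\phi,\psi,y)$ and linear in $y$.

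For $a\in\{1,2,3,4\}$ and an integer $k\ge1$, let $\mathcal K_a(k)$ consist of the tensors in part 1 of Theorem 3 that have at most $kr_{a'}$ nonzero rows in unfolding $a'$, for every $a'<a$.

**Lemma 2.** For every $a$, $k$ and $\delta\in(0,1)$, there are an integer $q$, depending only on $(a,k,\delta)$, and a causal decoder such that each $\mathbf X\in\mathcal K_a(k)$ satisfies $\|\mathbf T(c)-\mathbf X\|_F\le\delta$ for some $q$-short message $c$.

*Proof.* See Appendix B.

Using this decoder for $\mathcal K_1(1)$, we take

$$
\mathcal A=\{\pm\mathbf T(c):\ c\text{ is }q\text{-short},\ \|\mathbf T(c)\|_F\le2\}. \tag{8}
$$

## V. CASE STUDY

We evaluate $V_h$ analytically. A standard normal $g$ has $\mathbb E\exp(g^2/4)=\sqrt2$. Hence any family $\mathcal F$ of sets of cells satisfies

$$
\mathbb E\max_{S\in\mathcal F}\sum_{e\in S}Z_e^2\le4\max_e b_e^2\,\Big(\max_{S\in\mathcal F}|S|+\log|\mathcal F|\Big). \tag{9}
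$$

### A. Masks With Bounded Gaps

Put $d=ms+KJ+s^2KN$. Every thin set lies in $s$ columns of unfolding 1 or 2, in $K$ columns of unfolding 3, or in an $s\times s\times K\times N$ box. Each such container has at most $d$ cells.

For an upper bound we may assume $K\le J$. The logarithm of the number of containers is then $\lesssim(s+K)\log(2mJN)\lesssim d$, by $x\log y\le x^2+y$. Thus $V_h\lesssim d\max_e b_e^2$. Conversely, if $K\le\min(J,s^2N)$, there are thin sets of sizes $ms$, $KJ$ and $s^2KN$, so $V_h\gtrsim d\min_e b_e^2$.

For complete data and $h=1$, the noise term in (5) is therefore at most of order $\sigma\sqrt{ms+KL+s^2KN}$, in agreement with [5], [6]. The one in (1) has order $\sigma m\sqrt{LN}$.

More generally, suppose every curve has an observation among any $h_0\le L$ consecutive grid points. Then $b_e^2\le2h_0\sigma^2$ for $h\ge h_0$. Optimizing over $h$ bounds (6) by a constant times

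$$
h_0^2R^2+h_0\sigma^2(ms+s^2KN)+(h_0\sigma^2KLR)^{2/3}.
$$

### B. A Mask With A Few Poorly Observed Edges

Let $N=1$, $K=h=s$ and $m=L=s^2$. Observe the edges of a directed cycle through all nodes once per window, and observe every other edge completely.

A thin set meets at most $s$ edges of the cycle. Applying (9) separately to those edges and to the remaining cells gives $V_h\asymp\sigma^2s^3$. The largest variance times the parameter count is of order $\sigma^2s^4$. Expanding into $s^2$ rank-one terms and using the sharp injective norm [12] also gives $\sigma^2s^4$. Both bounds lose a factor $\sqrt m$.

## VI. CONCLUSION

We have extended the FEN error bound to arbitrary masks and determined the minimax risk on each of them, with constants free of all dimensions and ranks. The result is statistical. We give no efficient algorithm for (7), the constants are large, and the best window length depends on $R/\sigma$. Efficient computation, adaptation and higher-order smoothness are left for future work.

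## APPENDIX

### A. Proof of Lemma 1

(i) Since $s\ge2$, the tensor $\tilde{\mathbf X}$ with value $t$ at an unobserved entry and zero elsewhere lies in $\mathcal M_{\mathbf r}$. As $t\to\infty$, the middle term of (2) stays fixed while $\|\mathbf X-\tilde{\mathbf X}\|_F\to\infty$.

(ii) Keep $s$ of the $s_0$ node factors and $K$ of the $K_0$ time factors, chosen uniformly at random. Each core entry is deleted with probability at most $2(1-s/s_0)+(1-K/K_0)$. Take the expected squared error. ∎

### B. Proof of Lemma 2

We use downward induction on $a$. If $a=4$, the support of $\mathbf X$ is a union of $k^3$ thin sets. Put $\kappa=\delta k^{-3/2}$, round $X_e/(\kappa b_e)$ toward zero to an integer $c_e$, and decode by $T_e=\kappa b_ec_e$. The squared error is at most $\kappa^2k^3=\delta^2$, and $\sum b_e^2c_e^2\le\kappa^{-2}$. Here and below, unused coordinates of $\mathbb Z^q$ are set to zero.

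Now let $a\le3$, work in unfolding $a$, and set

$$
\eta=\lceil416/\delta^2\rceil,\qquad\theta=\frac1{\eta^2r_a},\qquad\kappa=\frac1{2k\eta}.
$$

Write $\mathbf X=\mathbf X^{\rm big}+\mathbf X^\circ$, where $\mathbf X^{\rm big}$ contains the rows of squared norm greater than $\theta/4$. There are at most $4\eta^2r_a$ of them. Deleting or rescaling rows enlarges neither the support nor the rank of any unfolding.

*Step 1: sample columns.* The compact singular value decomposition gives $X^\circ_{if}=\langle\mathbf x_i,\mathbf v_f\rangle$, where

$$
\sum_f\mathbf v_f\mathbf v_f^T=\mathbf I,\qquad\sum_f\|\mathbf v_f\|^2\le r_a,
$$

and $\|\mathbf x_i\|$ is the norm of row $i$. Put each $f$ in $\Gamma$ independently with probability $\min(1,\eta\|\mathbf v_f\|^2)$. Then $\mathbb E|\Gamma|\le\eta r_a$.

Only nonzero columns are sampled. The cells of any $r_a$ of them meet at most $kr_{a'}$ rows of unfolding $a'$ for $a'<a$, and at most $r_a\le r_{a'}$ rows for $a<a'\le3$. They therefore form a union of $k^2$ thin sets. Since $V=1$,

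$$
B:=\mathbb E\sum_{f\in\Gamma}\sum_i b_{if}^2\le k^2(1+\eta),\qquad\text{so}\quad\kappa^2B\le\frac1{2\eta}.
$$

Run Algorithm 1. At a sampled cell, $\|\mathbf z\|^2$ decreases by $\alpha_{if}^2-(\alpha_{if}-\phi_{if})^2$. This is at least $\phi_{if}^2$, and at least $\alpha_{if}^2-\kappa^2b_{if}^2$. Hence

$$
\sum_f\phi_{if}^2\le\|\mathbf x_i\|^2,\qquad\mathbb E\sum_i\sum_{f\in\Gamma}\alpha_{if}^2\le1+\kappa^2B. \tag{10}
$$

Define $\mathbf w_f^*=(\mathbf 1\{f'\in\Gamma\}\langle\bar{\mathbf v}_{f'},\mathbf v_f\rangle)_{f'}$, so that $\sum_f\|\mathbf w_f^*\|^2=|\Gamma|$. For $e=(i,f)$, put $P_e=\langle\mathbf w_f^*,\boldsymbol\phi^e\rangle$. Then $X_e^\circ-P_e=\langle\mathbf z,\mathbf v_f\rangle$, with $\mathbf z$ taken just after cell $e$. Its square is at most $\kappa^2b_e^2$ if $f\in\Gamma$, and equals $\|\mathbf v_f\|^2\alpha_{if}^2$ otherwise.

The number $\alpha_{if}$ depends only on the columns visited earlier in row $i$, so it is independent of the event $f\in\Gamma$. Moreover, $\mathbb P(f\notin\Gamma)\|\mathbf v_f\|^2\le\mathbb P(f\in\Gamma)/\eta$. By (10),

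$$
\mathbb E\|\mathbf X^\circ-\mathbf P\|_F^2\le\kappa^2B+\frac{1+\kappa^2B}\eta\le\frac2\eta.
$$

By Markov's inequality we can fix $\Gamma$ with $|\Gamma|\le3\eta r_a$ and $\|\mathbf X^\circ-\mathbf P\|_F^2\le6/\eta$. In particular, $\|\mathbf P\|_F\le2$.

*Step 2: sample rows.* For each nonzero row of $\mathbf X^\circ$, let $p_i$ be the smallest element of $\{1,\frac14,\frac1{16},\dots\}$ that is at least $4\|\mathbf x_i\|^2/\theta$. Independently over $i$, let $t_i=p_i^{-1/2}$ with probability $p_i$, and $t_i=0$ otherwise. Thus $t_i$ is an integer and $\mathbb Et_i^2=1$. On zero rows put $t_i=0$; there $\mathbf X^\circ$, $\mathbf P$ and $\mathcal Ly$ all vanish. Set

$$
\psi_{if}=t_i\phi_{if},\qquad X'_{if}=t_iX^\circ_{if}.
$$

By (10), both $\|\boldsymbol\phi^e\|^2$ and $\|\boldsymbol\psi^e\|^2$ are at most $\theta/4$. Cauchy–Schwarz gives $\|\nabla\ell_e\|^2\le\theta\ell_e$. By convexity, an update $\mathbf w\mapsto\mathbf w^+$ of Algorithm 2 satisfies, for any $\mathbf w^*$,

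$$
\theta\|\mathbf w^+-\mathbf w^*\|^2\le\theta\|\mathbf w-\mathbf w^*\|^2-\ell_e(\mathbf w)+2\ell_e(\mathbf w^*).
$$

Let $\mathbf w_e$ be the state on arrival at $e$. Summing over the cells of one column gives

$$
\sum_e\ell_e(\mathbf w_e)\le2\sum_e\ell_e(\mathbf w^*)+\theta\|\mathbf w^*\|^2. \tag{11}
$$

Taking $\mathbf w^*=0$ in every column shows that, for every outcome of the $t_i$ and every input,

$$
\|\mathcal Ly\|_F\le\sqrt{2\eta}\,\|y\|_F. \tag{12}
$$

Taking $y=\mathbf X'$, and $\mathbf w^*=\mathbf w_f^*$ in column $f$, gives

$$
\sum_{i,f}t_i^2(\mathbf X^\circ-\mathcal L\mathbf X')_{if}^2\le2\sum_{i,f}t_i^2(\mathbf X^\circ-\mathbf P)_{if}^2+\frac2\eta\|\mathbf P\|_F^2+2\theta|\Gamma|.
$$

The output $(\mathcal L\mathbf X')_{if}$ is produced before $t_i$ is used in column $f$, so it is independent of $t_i$. Therefore

$$
\mathbb E\|\mathbf X^\circ-\mathcal L\mathbf X'\|_F^2\le\frac{12+8+6}\eta=\frac{26}\eta.
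$$

Also, $\mathbb E\|\mathbf X'\|_F^2\le1$ and $\sum_ip_i\le16/\theta$. Three applications of Markov's inequality with factor 4 give an outcome for which

$$
\|\mathbf X^\circ-\mathcal L\mathbf X'\|_F\le\delta/2,\qquad\|\mathbf X'\|_F\le2,\qquad\#\{i:t_i\ne0\}\le64\eta^2r_a.
$$

*Step 3: recurse.* Both $\mathbf X^{\rm big}$ and $\mathbf X'/2$ lie in $\mathcal K_{a+1}(\max\{k,64\eta^2\})$. Encode them to accuracy $\delta'=\delta/(2+4\sqrt{2\eta})$, with decoded tensors $\mathbf T_1$ and $\mathbf T_2$. At each cell, concatenate their two symbols with the integers $\phi_e/(\kappa b_e)$ and $\psi_e/(\kappa b_e)$. Decode by

$$
\mathbf T=\mathbf T_1+\mathcal L(2\mathbf T_2).
$$

This decoder is causal, and it depends on $\mathbf X$ only through the message. By linearity and (12), its error is at most $\delta'+2\sqrt{2\eta}\,\delta'+\delta/2=\delta$.

The two new coordinates are supported on $3\eta k^2$ thin sets. By (10), they add at most $(1+\|\mathbf X'\|_F^2)/\kappa^2\le5/\kappa^2$ to $\sum b_e^2\|c_e\|^2$. Thus the message is $q$-short for some $q$ depending only on $(a,k,\delta)$. ∎

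### C. Proof of Theorem 3

Let $H$ denote Shannon entropy in nats. The cells remain ordered by nonincreasing variance.

**Lemma 3.** (a) Suppose $A_e(c)$ is a function of $Z_e$ and $c_{\le e}$, with $\mathbb E\exp A_e(c)\le1$ for every fixed message $c$. Then every finitely valued random message $\hat c$, possibly depending on $\mathbf Z$, satisfies

$$
\mathbb E\sum_eb_e^2A_e(\hat c)\le\sum_eb_e^2H(\hat c_e\mid\hat c_{<e}).
$$

(b) Suppose a random set is always a union of $q$ thin sets. Let $\chi_e$ be its indicators, and let $p_e=\mathbb P(\chi_e=1\mid\chi_{<e})$. Then

$$
\sum_eb_e^2H(\chi_e\mid\chi_{<e})\le\mathbb E\sum_eb_e^2\,p_e\big(1+\log(1/p_e)\big)\le qV.
$$

*Proof.* (a) Number the cells $1,2,\dots$, and let $\nu$ be the law of $\hat c_{\le t}$. Bounding one term by the sum over all prefixes, and using the independence of the $Z_e$, gives

$$
\mathbb E\Big[\nu(\hat c_{\le t})\exp\sum_{e\le t}A_e(\hat c)\Big]\le\sum_{c_{\le t}}\nu(c_{\le t})\prod_{e\le t}\mathbb E\exp A_e(c)\le1.
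$$

Jensen's inequality yields $\mathbb E\sum_{e\le t}A_e(\hat c)\le H(\hat c_{\le t})$. Multiply by $b_t^2-b_{t+1}^2\ge0$, taking $b=0$ after the last cell. Sum over $t$ and apply the chain rule for entropy.

(b) The first inequality follows from $-(1-p)\log(1-p)\le p$. For the second, regenerate the set sequentially from independent standard exponential variables $\gamma_e$, by setting $\chi_e=\mathbf 1\{\gamma_e\ge\log(1/p_e)\}$. The middle expression then equals $\mathbb E\sum_e\chi_eb_e^2\gamma_e$. The array $(b_e^2\gamma_e)$ has the law of $((Z_e^2+Z_e'^2)/2)$, where $\mathbf Z'$ is an independent copy of $\mathbf Z$. Now apply (3). ∎

The set (8) is finite and contains zero, and Lemma 2 gives part 1 of the theorem. For part 2, recall that $V=1$. Let $\hat c$ maximize $\langle\mathbf Z,\mathbf T(c)\rangle$ over the messages in (8), and put $\chi_e=\mathbf 1\{\hat c_e\ne0\}$.

Since $\sum_{z\in\mathbb Z}\exp(-z^2)<2$, Gibbs' inequality bounds the entropy of a random vector in $\mathbb Z^q$ by its mean squared norm plus $q$. Applying this conditionally on $\chi_e=1$, where $\|\hat c_e\|\ge1$, gives

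$$
H(\hat c_e\mid\hat c_{<e})\le H(\chi_e\mid\chi_{<e})+(1+q)\,\mathbb E\|\hat c_e\|^2.
$$

By causality, Lemma 3(a) applies to $A_e(c)=(Z_eT_e(c)-T_e(c)^2/2)/b_e^2$. Together with Lemma 3(b) and $\|\mathbf T(\hat c)\|_F\le2$, it gives

$$
\mathbb E\langle\mathbf Z,\mathbf T(\hat c)\rangle\le2+q+q(1+q).
$$

Allowing both signs at most doubles this expectation. Finally, $\max_{\mathbf T\in\mathcal A}\langle\mathbf Z,\mathbf T\rangle$ is a 2-Lipschitz function of the standard normals $Z_e/b_e$, because $b_e\le1$. Its variance is at most 4 by the Gaussian Poincaré inequality. This bounds the second moment, and undoing the normalization proves part 2. ∎

### D. Proof of Theorem 1

Write $\bar{\mathbf Y}=\bar{\mathbf X}+\mathbf Z$, where $\bar{\mathbf X}=\mathbb E\bar{\mathbf Y}$ and $\mathbf Z$ has independent entries with variances (4). By Theorem 3, every $\boldsymbol\Delta\in\bar{\mathcal M}-\bar{\mathcal M}$ and every tensor $\mathbf A$ satisfy

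$$
\langle\mathbf A,\boldsymbol\Delta\rangle\le(\|\mathbf A\|_\star+\delta\|\mathbf A\|_F)\,\|\boldsymbol\Delta\|_F. \tag{13}
$$

In particular, $(1-\delta)\|\mathbf U\|_F\le\|\mathbf U\|_\star$ on $\bar{\mathcal M}$. Since also $\|\cdot\|_\star\le2\|\cdot\|_F$, the criterion (7) has compact sublevel sets. A minimizer therefore exists and can be chosen measurably.

Let $\mathbf U^*$ be a nearest point of $\bar{\mathcal M}$ to $\bar{\mathbf X}$. Put

$$
\bar\xi=\|\mathbf U^*-\bar{\mathbf X}\|_F,\qquad x=\|\hat{\mathbf U}-\bar{\mathbf X}\|_F,\qquad z=\|\mathbf Z\|_\star,\qquad\mathbf A=\hat{\mathbf W}-\bar{\mathbf X}.
$$

The pair $(\mathbf U^*,\bar{\mathbf X})$ shows that the minimum in (7) is at most $\bar\xi+z/\delta$. Hence

$$
\|\mathbf A\|_\star\le\delta\bar\xi+2z,\qquad\|\mathbf A\|_F\le x+\bar\xi+z/\delta.
$$

Minimality also gives $\|\hat{\mathbf W}-\hat{\mathbf U}\|_F\le\|\hat{\mathbf W}-\mathbf U^*\|_F$. Expanding the squares and using (13),

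$$
x^2-\bar\xi^2\le2\langle\mathbf A,\hat{\mathbf U}-\mathbf U^*\rangle\le2(\delta x+2\delta\bar\xi+3z)(x+\bar\xi).
$$

Thus $(1-2\delta)x\le(1+4\delta)\bar\xi+6z$. As $\delta=\varepsilon/8\le1/8$, we obtain $x\le(1+\varepsilon)\bar\xi+8z$.

It remains to bound $\beta=\|\bar{\mathbf X}\times_3\mathbf Q-\mathbf X\|_F$. In a window of length $w$, the squared difference of two values of a curve is at most $w-1$ times the sum of its squared increments there. The same bound holds when one value is replaced by an average of values in the window. Since $w\le2h-1$,

$$
\beta^2\le(2h-1)(2h-2)\|\mathbf X\times_3\mathbf D\|_F^2\le6(h-1)^2\|\mathbf X\times_3\mathbf D\|_F^2.
$$

Multiplication by $\mathbf Q^T$ in mode 3 is a contraction that maps $\mathcal M_{\mathbf r}$ into $\bar{\mathcal M}$. Hence $\bar\xi\le\xi(\mathbf X)+\beta$, and

$$
\|\hat{\mathbf X}_h-\mathbf X\|_F\le x+\beta\le(1+\varepsilon)\xi(\mathbf X)+3\beta+8z.
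$$

This proves (5) with $\zeta=8z$. Theorem 3 at the doubled ranks gives $\mathbb Ez^2\le8C'_\delta V_h$. ∎

### E. Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound we first treat denoising.

**Lemma 4.** Suppose $\boldsymbol\Theta+\mathbf Z$ is observed, with arbitrary variances $b_e^2>0$. For every $\rho\in[0,\infty]$, the minimax squared Frobenius risk over $\{\boldsymbol\Theta\in\bar{\mathcal M}:\|\boldsymbol\Theta\|_F\le\rho\}$ is $\gtrsim\min(V,\rho^2)$.

*Proof.* Normalize $V=1$.

*Step 1: a random set with large entropy.* For each $a\le3$, label every cell by its row in unfolding $a$, or label every cell by its column. Call this label $\lambda_a(e)$. For one of the eight choices, the set $S$ that maximizes $\sum_{e\in S}Z_e^2$ subject to $|\lambda_a(S)|\le r_a$, $a=1,2,3$, has $\mathbb E\sum_{e\in S}Z_e^2\ge1/8$.

Define $\chi_e$ and $p_e$ for this set as in Lemma 3(b). Put $\mu_e=b_e^2(1+\log(1/p_e))$, omitting cells with $p_e=0$ from the sums below. Lemma 3, applied with $A_e=\chi_e(Z_e^2/(4b_e^2)-1)$, gives

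$$
\frac1{32}\le\sum_eb_e^2\big(H(\chi_e\mid\chi_{<e})+\mathbb Ep_e\big)\le2\,\mathbb E\sum_ep_e\mu_e.
$$

Large values of $\mu_e$ contribute little. Indeed, $\mathbb P(\max_eZ_e^2\le2)\ge1/2$, so independence gives $\sum_e\mathbb P(Z_e^2>2)\le\log2$. A standard normal satisfies $\mathbb P(g^2>x)\ge\exp(-x)$ for $x\ge2$. Since $b_e\le1$, it follows that $\sum_e\exp(-2/b_e^2)\le1$. The function $p(1+\log(1/p))$ is increasing on $(0,1]$, so

$$
\sum_{e:\,\mu_e>12}p_e\mu_e\le\sum_e12\exp(1-12/b_e^2)\le12\exp(-9)<\frac1{128}.
$$

Thus $\Sigma=\sum_{e:\,\mu_e\le12}p_e\mu_e$ has $\mathbb E\Sigma\ge1/128$.

*Step 2: decouple.* Define

$$
M_a=\sum_ep_e\mathbf 1\big\{\lambda_a(e)\notin\lambda_a(S\cap\{e':e'<e\})\big\}.
$$

Each indicator is determined by $\chi_{<e}$, so $\mathbb EM_a=\mathbb E|\lambda_a(S)|\le r_a$. We can therefore fix an outcome of $S$ with $512\Sigma\ge1+\sum_aM_a/r_a$. For this outcome, set

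$$
p'_e=\frac{p_e\mathbf 1\{\mu_e\le12\}}{512\Sigma}.
$$

Then $p'_e\le p_e$ and $\sum_ep'_e\mu_e=1/512$. Let $S'$ contain each cell independently with probability $p'_e/2$. Counting the labels inside and outside $\lambda_a(S)$ separately,

$$
\mathbb E|\lambda_a(S')|\le r_a+\frac{M_a}{512\Sigma}\le2r_a. \tag{14}
$$

*Step 3: the prior.* Keep each label of each mode independently with probability $1/72$. Put $\tau^2=\min(1,\rho^2/13)$. Let $\Theta_e=\tau\sqrt{\mu_e}$ if $e\in S'$ and its three labels are kept, and let $\Theta_e=0$ otherwise.

Set $\mathbf r^-=(\lfloor s/2\rfloor,\lfloor s/2\rfloor,K)$, so that $r_a^-\ge r_a/3$. For a cell with $p'_e>0$, let $G_e$ be the event that:

- the three labels of $e$ are kept;
- for each $a$, fewer than $r_a^-$ kept labels other than $\lambda_a(e)$ occur in $\lambda_a(S')$;
- $\sum_{e'\in S'\setminus\{e\}}\mu_{e'}\le1$.

By (14) and Markov's inequality,

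$$
\mathbb P(G_e)\ge72^{-3}\Big(1-\frac{18}{72}-\frac1{1024}\Big)\ge\frac{72^{-3}}2.
$$

The event $G_e$ does not depend on whether $e\in S'$. On it, $\|\boldsymbol\Theta\|_F^2\le13\tau^2\le\rho^2$, and the support of $\boldsymbol\Theta$ is thin for $\mathbf r^-$. The first two unfoldings then jointly span at most $s$ dimensions, so $\boldsymbol\Theta\in\bar{\mathcal M}$.

Condition on the kept labels, on $S'\setminus\{e\}$ and on the noise outside $e$. On $G_e$, what remains is a scalar problem: $\Theta_e$ equals $t=\tau\sqrt{\mu_e}$ with probability $p'_e/2$, and is zero otherwise. Let $f_v$ be the $N(v,b_e^2)$ density. For $y\le t$,

$$
\frac{f_0(y)}{f_t(y)}\ge\exp\Big(-\frac{t^2}{2b_e^2}\Big)\ge\exp(-\tfrac12)\sqrt{p_e}\ge\frac{p'_e}2.
$$

The scalar Bayes risk is therefore at least

$$
\frac{t^2}2\int_{-\infty}^t\min\Big(\frac{f_0}2,\frac{p'_ef_t}2\Big)\ge\frac{t^2p'_e}{16}.
$$

Hence the maximal risk of any estimator is at least

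$$
\sum_{e:\,p'_e>0}\mathbb E\big[\mathbf 1_{G_e}(\hat\Theta_e-\Theta_e)^2\big]\gtrsim\tau^2\sum_ep'_e\mu_e\gtrsim\min(1,\rho^2).\qquad∎
$$

Let $\mathcal R$ denote the left side of (6), and fix $h$. On a window of length $w$, take the unit vector with entries

$$
\sqrt{2/(w+1)}\,\sin\big(\pi k/(w+1)\big),\qquad k=1,\dots,w.
$$

These vectors form the orthonormal columns of a matrix $\tilde{\mathbf Q}\in\mathbb R^{L\times J}$. Padded by a zero at each end, each has squared increments summing to $4\sin^2(\pi/(2w+2))\le\pi^2/h^2$.

For $\boldsymbol\Theta\in\bar{\mathcal M}$, the tensor $\mathbf X=\boldsymbol\Theta\times_3\tilde{\mathbf Q}$ lies in $\mathcal M_{\mathbf r}$. Using $(x-y)^2\le2x^2+2y^2$ at the window boundaries,

$$
\|\mathbf X\times_3\mathbf D\|_F^2\le20\|\boldsymbol\Theta\|_F^2/h^2.
$$

The observations in cell $e$ depend only on $\Theta_e$. Their least squares estimate of $\Theta_e$ is sufficient. Its variance is at least $b_e^2/2$, because the squared entries of the sine vector are at most $2/w$. The data can thus be simulated from $\boldsymbol\Theta+\mathbf Z/\sqrt2$. For a cell with no observations, we may choose $b_e$ freely and let it tend to infinity.

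An estimator $\hat{\mathbf X}$ yields the estimator $\hat{\mathbf X}\times_3\tilde{\mathbf Q}^T$ of $\boldsymbol\Theta$, with no larger loss. Lemma 4 now gives

$$
\mathcal R\gtrsim\min(V_h,h^2R^2)\qquad\text{for every }h. \tag{15}
$$

For $h=L$, we may use the constant unit vector instead. It has zero roughness, so $\mathcal R\gtrsim V_L$.

Let $\Psi$ be the right side of (6). If $\Psi=\infty$, then $V_L=\infty$ and we are done. Otherwise, take the largest $h\le L$ with $(h-1)^2R^2\le\Psi/2$. Then $V_h\ge\Psi/2$, and either $h=L$ or $h^2R^2>\Psi/2$. In the first case $\mathcal R\gtrsim V_L\ge\Psi/2$. In the second, (15) gives $\mathcal R\gtrsim\Psi$. ∎

## REFERENCES

[1] H. Xu and C. Zhang, "Functional-edged network modeling," arXiv:2404.00218, 2024.

[2] T. T. Cai and M. Yuan, "Optimal estimation of the mean function based on discretely sampled functional data: Phase transition," *Ann. Statist.*, 2011.

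[3] R. Han, P. Shi, and A. R. Zhang, "Guaranteed functional tensor singular value decomposition," arXiv:2108.04201, 2021.

[4] Z. Huang, Z. Chen, F. Yao, and Y. Yang, "Tensor recovery with heterogeneous mode structures," arXiv:2611.30435, 2026.

[5] A. Zhang and D. Xia, "Tensor SVD: Statistical and computational limits," *IEEE Trans. Inf. Theory*, 2018.

[6] S. Kumar et al., "Optimal bias-variance tradeoff in matrix and tensor estimation," arXiv:2509.17382, 2025.

[7] D. Xia, M. Yuan, and C.-H. Zhang, "Statistically optimal and computationally efficient low rank tensor completion from noisy entries," *Ann. Statist.*, 2021.

[8] Z. Zhou and Y. Zhu, "Sharp spectral norm concentration and regularization of sparse random tensors," arXiv:2609.20520, 2026.

[9] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, 1985.

[10] R. Latała, R. van Handel, and P. Youssef, "The dimension-free structure of nonhomogeneous random matrices," *Invent. Math.*, 2018.

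[11] M. T. Boedihardjo, "Injective norm of random tensors with independent entries," arXiv:2412.21193.

[12] G. Dai and K. Wang, "Sharp injective norm bounds for inhomogeneous Gaussian tensors and sparse extensions," arXiv:2611.02813, 2026.

[13] A. Frieze, R. Kannan, and S. Vempala, "Fast Monte-Carlo algorithms for finding low-rank approximations," *J. ACM*, 2004.

[14] P. Drineas, M. W. Mahoney, and S. Muthukrishnan, "Relative-error CUR matrix decompositions," *SIAM J. Matrix Anal. Appl.*, 2008.

[15] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, 2009.

[16] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Trans. Neural Netw.*, 1996.

[17] A. R. Asadi, E. Abbe, and S. Verdú, "Chaining mutual information and tightening generalization bounds," *NeurIPS*, 2018.

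[18] T. Hazan and T. Jaakkola, "On the partition function and random maximum a-posteriori perturbations," *ICML*, 2012.

[19] S. Kwapień and W. A. Woyczyński, *Random Series and Stochastic Integrals: Single and Multiple*, Birkhäuser, 1992.

[20] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, "Maximum entropy and the nearly black object," *J. R. Stat. Soc. B*, 1992.
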